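\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{notation}{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\wh{\widehat}
\newcommand\bs{\boldsymbol}

\title{Short proofs of two theorems on two-sample testing\\ with the overlap coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast algorithm of Komaba, Johno and Nakamoto for the OVL-2 test rests on a counting formula involving Fibonacci-type polynomials and their derivatives.
We prove this formula by cutting a walk at its first lowest point and telescoping the resulting sum of squares.
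Nothing about the polynomials is used beyond their defining recurrence.
We also give a short proof of the consistency theorem for the OVL-$q$ statistic.
\end{abstract}

\section{Introduction}

The overlap coefficient (OVL) of two probability densities is the integral of their pointwise minimum.
Komaba, Johno and Nakamoto \cite{KJN} turned an estimator of the OVL into a family of two-sample tests, the OVL-$q$, whose first member is the Smirnov test.

Their paper has two principal theorems.
One states that the estimator is strongly consistent \cite[Theorem 2.6]{KJN}.
The other is an exact formula for the null distribution of the OVL-2 statistic with equal sample sizes \cite[Theorem 3.9]{KJN}.
Both are proved by way of a finer problem: locating the optimal partition of the line in the first case, and counting walks that start between two prescribed barriers in the second.

Our aim is to prove both theorems at full strength without these intermediate problems.
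The counting formula is our main concern, and its proof below quotes no outside result.
The proof of consistency quotes only the Glivenko--Cantelli theorem.

The two theorems are stated in Sections \ref{sec:framework} and \ref{sec:exact}.
Section \ref{sec:compare} compares our arguments with earlier ones and names the sources of the ideas, and Section \ref{sec:concl} concludes.
Sections \ref{sec:proofA} and \ref{sec:proofB} contain the proofs of Theorems \ref{thm:A} and \ref{thm:B}.

\begin{notation}
Let $\N=\{0,1,\ldots\}$ and $\N_+=\{1,2,\ldots\}$.
The set of nondecreasing real $q$-tuples is $\R_\le^q$, and the size of a set $A$ is $\#A$.
For a function $g$, put $g|_a^b=g(b)-g(a)$ and $\|g\|=\sup|g|$.
The coefficient of $x^n$ in a formal power series $S\in\Z[[x]]$ is $[x^n]S$.
\end{notation}

\section{Analytical framework}
\label{sec:framework}

\subsection{Estimation of the OVL}

The definitions here and in Section \ref{sec:exact} follow \cite{KJN}.

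\begin{definition}
Take independent random variables $X_1,X_2,\ldots,Y_1,Y_2,\ldots$, where each $X_i$ has the continuous distribution function $F_0$ and each $Y_i$ has the continuous distribution function $F_1$.
Write $F_{0,m}$ and $F_{1,n}$ for the empirical distribution functions of $X_1,\ldots,X_m$ and of $Y_1,\ldots,Y_n$.
All four functions are given the values $0$ at $-\infty$ and $1$ at $\infty$.
For $q\in\N_+$ and $\bs v\in\R_\le^q$, with $v_0=-\infty$ and $v_{q+1}=\infty$, put
\[
r(\bs v)=\sum_{i=0}^q\min\bigl\{F_0|_{v_i}^{v_{i+1}},F_1|_{v_i}^{v_{i+1}}\bigr\},\qquad
r_{m,n}(\bs v)=\sum_{i=0}^q\min\bigl\{F_{0,m}|_{v_i}^{v_{i+1}},F_{1,n}|_{v_i}^{v_{i+1}}\bigr\}.
\]
The \emph{OVL-$q$ statistic} $\rho_{q,m,n}$ is the least of the finitely many values of $r_{m,n}$ on $\R_\le^q$.
By right continuity it suffices to use rational $\bs v$, so $\rho_{q,m,n}$ is a random variable.
\end{definition}

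\begin{definition}
Suppose $F_0$ and $F_1$ have continuous derivatives $f_0$ and $f_1$, and put $h=f_0-f_1$.
Their OVL is
\[
\rho=\int_{-\infty}^\infty\min\{f_0(t),f_1(t)\}\,\mathrm{d}t.
\]
The zeros of $h$ are the \emph{coincidence points}.
A point $c$ is a \emph{crossover point} if, for all $a,b$ in some neighborhood of $c$, the conditions $(a-c)(b-c)>0$ and $h(a)h(b)>0$ are equivalent.
\end{definition}

\begin{theorem}
\label{thm:A}
Assume that the continuous densities $f_0$ and $f_1$ have finitely many coincidence points and exactly $N$ crossover points.
For every $q\ge N$,
\begin{equation}
\label{eq:A}
|\rho_{q,m,n}-\rho|\le q\bigl(\|F_{0,m}-F_0\|+\|F_{1,n}-F_1\|\bigr),
\end{equation}
and $\rho_{q,m,n}\to\rho$ almost surely as $m,n\to\infty$.
\end{theorem}

The convergence for $q=N$ is \cite[Theorem 2.6]{KJN}.
We postpone the proof to Section \ref{sec:proofA}.

\subsection{Sums of minima}

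Both proofs use the relation $2\min\{a,b\}=a+b-|a-b|$.
If $a_0+\cdots+a_q=b_0+\cdots+b_q=1$, it gives
\begin{equation}
\label{eq:min}
\sum_{i=0}^q\min\{a_i,b_i\}=1-\frac12\sum_{i=0}^q|a_i-b_i|.
\end{equation}

\section{Exact distribution for the OVL-2}
\label{sec:exact}

\subsection{Basic definitions}

\begin{definition}
For $n\in\N_+$, let $\Gamma_{n,n}$ consist of the sequences $\bs\gamma=(\gamma_1,\ldots,\gamma_{2n})$ of $n$ zeros and $n$ ones.
For $a\in\{0,1\}$ and $0\le i\le 2n$, put $\wh F_{a,\bs\gamma}(i)=\#\{l\le i:\gamma_l=a\}/n$.
With $j_0=0$ and $j_3=2n$, set
\begin{equation}
\label{eq:rhohat}
\wh\rho_2(\bs\gamma)=\min_{0\le j_1\le j_2\le 2n}\ \sum_{i=0}^2
\min\bigl\{\wh F_{0,\bs\gamma}|_{j_i}^{j_{i+1}},\wh F_{1,\bs\gamma}|_{j_i}^{j_{i+1}}\bigr\}.
\end{equation}
\end{definition}

\begin{remark}
Let $m=n$. Sort the pooled sample, which almost surely has no ties, and record $0$ for each $X_i$ and $1$ for each $Y_i$.
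The resulting sequence $\bs\gamma$ satisfies $\wh\rho_2(\bs\gamma)=\rho_{2,n,n}$, and it is uniform on $\Gamma_{n,n}$ when $F_0=F_1$.
The null distribution of the statistic is therefore found by counting sequences.
\end{remark}

\subsection{The counting formula}

\begin{definition}
The polynomials $Q_i\in\Z[x]$ are given by
\begin{equation}
\label{eq:Q}
Q_0=Q_1=1,\qquad Q_{i+2}=Q_{i+1}-xQ_i\qquad(i\in\N).
\end{equation}
Each has constant term $1$ and so is invertible in $\Z[[x]]$.
A prime denotes differentiation in $x$.
\end{definition}

\begin{theorem}
\label{thm:B}
For all $n\in\N_+$ and $k\in\N$,
\begin{equation}
\label{eq:B}
\#\Bigl\{\bs\gamma\in\Gamma_{n,n}:\wh\rho_2(\bs\gamma)\ge1-\frac kn\Bigr\}
=[x^n]\biggl(\frac{Q_{k+1}'}{Q_k}-\frac{Q_{k+2}'}{Q_{k+1}}\biggr).
\end{equation}
\end{theorem}

This is \cite[Theorem 3.9]{KJN}, stated there for $k\le n$.
We prove it in Section \ref{sec:proofB} by showing that each side equals
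\begin{equation}
\label{eq:squares}
[x^n]\,\frac{Q_k^2+xQ_{k-1}^2+\cdots+x^kQ_0^2}{Q_kQ_{k+1}}.
\end{equation}

\begin{remark}
For $k=2$, the series in \eqref{eq:squares} is
\[
\frac{(1-x)^2+x+x^2}{(1-x)(1-2x)}=1+2x+6x^2+14x^3+\cdots.
\]
The coefficient $14$ counts the $20$ elements of $\Gamma_{3,3}$ except the six cyclic shifts of $(0,0,0,1,1,1)$, for which $\wh\rho_2=0$.
\end{remark}

\section{Comparison with earlier proofs}
\label{sec:compare}

\subsection{The counting formula}

As shown in \cite[Theorem 7.5]{KJN}, the left side of \eqref{eq:B} counts closed walks from $0$ whose range (maximum minus minimum) is at most $k$.
Lemma \ref{lem:range} reproves this without distinguishing cases.
From there, the proof in \cite{KJN} has five steps:
\begin{itemize}
\item[(a)] counting bounded closed walks on one side of $0$ (Proposition 7.22);
\item[(b)] proving $Q_{k+1}Q_{l+1}-x^2Q_{k-1}Q_{l-1}=Q_{k+l+1}$ (Lemma 7.20);
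\item[(c)] using these to count closed walks between two barriers (Proposition 7.23);
\item[(d)] subtracting two such counts to fix the minimum, and summing (Proposition 7.24);
\item[(e)] evaluating the sums $\sum_iQ_iQ_{k-i-1}$ that arise, by a generating function in two variables (Lemma 7.21).
\end{itemize}
We instead shift the minimum to $0$ and cut the walk where it first reaches that level.
Both pieces then have an endpoint at $0$, and the equation for such walks is the recurrence \eqref{eq:Q} itself.
This takes the place of (a) and removes (b), (c) and the subtraction in (d).
In place of the convolution in (e), we meet a sum of squares, which telescopes.

We know of no other earlier proof of \eqref{eq:B} in this form, but two standard methods come close.
First, $1-\rho_{2,n,n}$ is the two-sample Kuiper statistic, whose null distribution is classical \cite{Gnedenko,Kuiper,MaagStephens}.
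The reflection principle expresses it by sums of binomial coefficients, which would still have to be identified with the right side of \eqref{eq:B}.
Second, the transfer-matrix argument of Georgiadis, Callan and Hou \cite[Theorem 1]{GCH} can be adapted to closed walks, where it gives a difference of two traces.
That route replaces (a)--(c) by a matrix inverse and tridiagonal determinants.
It retains the subtraction, and it needs an identity such as (e) to produce the derivatives in \eqref{eq:B}.

The individual devices in our proof are known.
The closest argument is \cite[Section 3.3]{GCH}, where walks of bounded range with a free endpoint are cut at their first lowest point and one piece is reversed.
Vervaat \cite{Vervaat} earlier cut bridges at the minimum to study their range, and Dwass \cite{Dwass} treated two-sample statistics by generating functions of walks.
Lemma \ref{lem:floor} is a first-step calculation of the kind used for the gambler's ruin \cite[Chapter XIV]{Feller}.
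Lemma \ref{lem:squares} is a variant of the confluent Christoffel--Darboux formula \cite[Section 3.2]{Szego}, proved by the usual telescoping; Infeld \cite{Infeld} also relates that formula to random walks.
Our contribution is to combine these devices so that they yield \eqref{eq:B} directly.

\subsection{The consistency theorem}

The proof in \cite[Section 6]{KJN} first shows that the minimizers of $r_{m,n}$ converge to the crossover points.
This requires a case analysis of partitions with fewer than $N$ cuts, a compactness argument, and the measurability of a distance between sets of minimizers.
We compare only the minimum values, and so omit all three.

The ingredients of this shortcut are due to Komaba, Johno and Nakamoto.
The minimum of $r$ and the uniform convergence of $r_{m,n}$ appear in \cite[Theorems 6.9, 6.13 and 6.15]{KJN}.
The use of \eqref{eq:min} to obtain the factor $q$ appears in their work on the one-sample test \cite[Lemma 5.9]{KJN2}.
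Section \ref{sec:proofA} proves all that is needed of these.

\section{Conclusion}
\label{sec:concl}

The formula behind the fast OVL-2 follows from one cut of a walk and the recurrence for $Q_i$.
The proof also interprets each summand in \eqref{eq:squares}: the one with $x^jQ_{k-j}^2$ counts the walks of range at most $k$ whose minimum is $-j$.
Consistency follows from the deterministic bound \eqref{eq:A}.

Like the original, the counting argument is confined to $q=2$ and $m=n$.
Our proof of consistency does not give the convergence of the minimizers \cite[Corollary 6.20]{KJN}, which is of separate interest but is not part of either theorem.

\section{Proof for Theorem \ref{thm:A}}
\label{sec:proofA}

We use the Glivenko--Cantelli theorem \cite[Section 2.1.4]{Serfling}: almost surely, $\|F_{0,m}-F_0\|\to0$ as $m\to\infty$ and $\|F_{1,n}-F_1\|\to0$ as $n\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:A}]
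The finitely many zeros of $h$ divide $\R$ into open intervals on which $h$ has constant sign.
A zero lying between two intervals of opposite signs is a crossover point.
Hence $h$ cannot take both signs on an open interval free of crossover points.
(In particular $N\ge1$, since $\int h=0$.)

For every interval $I$,
\[
\min\Bigl\{\int_If_0,\int_If_1\Bigr\}\ge\int_I\min\{f_0,f_1\},
\]
with equality if $h$ does not take both signs on $I$.
Summing over the intervals $(v_i,v_{i+1})$ gives $r(\bs v)\ge\rho$, with equality if every crossover point is an entry of $\bs v$.
Since $q\ge N$, the minimum of $r$ on $\R_\le^q$ is $\rho$.

Put $e=(F_{0,m}-F_0)-(F_{1,n}-F_1)$, so that $e(\pm\infty)=0$.
Apply \eqref{eq:min} to both $r_{m,n}$ and $r$.
For every $\bs v\in\R_\le^q$, the triangle inequality gives
\[
|r_{m,n}(\bs v)-r(\bs v)|\le\frac12\sum_{i=0}^q|e(v_{i+1})-e(v_i)|\le\sum_{i=1}^q|e(v_i)|\le q\|e\|.
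\]
The minima of the two functions, $\rho_{q,m,n}$ and $\rho$, therefore differ by at most $q\|e\|$.
This proves \eqref{eq:A}, and the convergence follows from the Glivenko--Cantelli theorem.
\end{proof}

\section{Proof for Theorem \ref{thm:B}}
\label{sec:proofB}

For $\bs\gamma\in\Gamma_{n,n}$, let $s_i$ be the number of zeros minus the number of ones among $\gamma_1,\ldots,\gamma_i$.
This identifies $\Gamma_{n,n}$ with the set of sequences $\bs s=(s_0,\ldots,s_{2n})$ having steps $\pm1$ and $s_0=s_{2n}=0$.

\begin{lemma}
\label{lem:range}
We have $\wh\rho_2(\bs\gamma)=1-(\max\bs s-\min\bs s)/n$.
\end{lemma}

\begin{proof}
By \eqref{eq:min}, the sum in \eqref{eq:rhohat} equals
\[
1-\frac{|s_{j_1}|+|s_{j_2}-s_{j_1}|+|s_{j_2}|}{2n}.
\]
The numerator adds the three distances between the numbers $s_0=0$, $s_{j_1}$ and $s_{j_2}$, so it is twice the difference between the largest and the smallest of them.
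It is thus at most $2(\max\bs s-\min\bs s)$, with equality when $j_1$ and $j_2$ are positions of the two extremes of $\bs s$.
\end{proof}

\begin{definition}
Fix $k\in\N$.
From now on, a \emph{walk} is a sequence $(w_0,\ldots,w_l)$, $l\ge0$, in $\{0,\ldots,k\}$ with steps $\pm1$.
It is \emph{closed} if $w_0=w_l$, and its \emph{weight} is $x^a$ if it has $a$ up steps.
For $0\le j\le k$, let $U_j$ be the total weight of the walks from $j$ to $0$.
Those of weight $x^a$ have $2a+j$ steps, so $U_j\in\Z[[x]]$.
\end{definition}

\begin{lemma}
\label{lem:floor}
For $0\le j\le k$, we have $U_j=Q_{k-j}/Q_{k+1}$.
\end{lemma}

\begin{proof}
Put $U_{k+1}=0$ and $U_{-1}=1$.
Sorting walks by their first step gives
\[
U_j=U_{j-1}+xU_{j+1}\qquad(0\le j\le k),
\]
where for $j=0$ the term $U_{-1}$ accounts for the walk with no steps.
Thus $U_{k-1}=U_k$ and $U_{j-1}=U_j-xU_{j+1}$.
Read downward from $j=k$, this is the recurrence \eqref{eq:Q}, so $U_j=Q_{k-j}U_k$ for $-1\le j\le k$.
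The case $j=-1$ gives $U_k=1/Q_{k+1}$.
\end{proof}

\begin{lemma}
\label{lem:squares}
For every $k\in\N$,
\[
\sum_{j=0}^kx^jQ_{k-j}^2=Q_{k+1}Q_{k+1}'-Q_kQ_{k+2}'.
\]
\end{lemma}

\begin{proof}
Call the right side $H_k$.
Then $H_0=1$, and for $k\ge1$, the recurrence \eqref{eq:Q} and its derivative give
\[
H_k=(Q_k-xQ_{k-1})Q_{k+1}'-Q_k(Q_{k+1}'-Q_k-xQ_k')=Q_k^2+xH_{k-1}.
\]
The left side has the same initial value and satisfies the same recurrence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
By Lemma \ref{lem:range}, we must count the sequences $\bs s$ with $\max\bs s-\min\bs s\le k$.
Subtracting $\min\bs s$ from every term maps them bijectively to the closed walks of weight $x^n$ that visit $0$; the inverse map subtracts the initial term.

Let $B_j$ be the total weight of the closed walks from $j$ that visit $0$, and let $A_j$ be that of the walks from $j$ that end at their first visit to $0$.
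The walks from $0$ to $j$ have total weight $x^jU_j$, because each has $j$ more up steps than its reversal.
Cutting at the first visit to $0$ therefore gives
\[
U_j=A_jU_0,\qquad B_j=A_j\cdot x^jU_j.
\]
By Lemma \ref{lem:floor}, $A_j=Q_{k-j}/Q_k$ and $B_j=x^jQ_{k-j}^2/(Q_kQ_{k+1})$.
The required number is the coefficient of $x^n$ in $\sum_{j=0}^kB_j$, and Lemma \ref{lem:squares} gives
\[
\sum_{j=0}^kB_j=\frac{Q_{k+1}Q_{k+1}'-Q_kQ_{k+2}'}{Q_kQ_{k+1}}
=\frac{Q_{k+1}'}{Q_k}-\frac{Q_{k+2}'}{Q_{k+1}}.\qedhere
\]
\end{proof}

\end{document}
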